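\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
\Large\textbf{Real measurements of quaternion signals:\\
$\ell_1$ reconstruction beyond $\delta_{2s}<1/\sqrt2$}
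\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article studies the reconstruction of quaternion signals from real linear measurements by $\ell_1$ norm minimization. The condition $\delta_{2s}<1/\sqrt2$ on the restricted isometry constant is known to be sufficient, and to be sharp over all signals. We show that it can be relaxed whenever the phases of the $s$ largest entries do not lie on one real line. If $\lambda\in[1/4,1]$ is the largest eigenvalue of the second moment matrix of these phases and $s\ge40$, then $\delta_{2s}<\sqrt{2/(3+\lambda)}$ gives stable reconstruction from noisy data. For evenly spread phases this bound is $\sqrt{8/13}\approx0.784$. We also prove that no bound larger than $1/\sqrt{1+\lambda}$ is valid for all large $s$, and that $1/\sqrt{1+\lambda}$ is the exact asymptotic threshold on an interval $\lambda_0\le\lambda\le1$.
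\end{abstract}

\section{Introduction}

In compressed sensing one observes $y=\Phi x+e$, where $\Phi$ is an $m\times n$ matrix, $\norm e_2\le\eta$, and $x$ is close to its best $s$-sparse approximation $x|_s$. The signal is estimated by a solution $x^\#$ of
\begin{equation}\label{P}
\argmin_{z}\norm z_1\quad\text{subject to}\quad\norm{\Phi z-y}_2\le\eta ,
\end{equation}
and one looks for conditions on the restricted isometry constant $\delta_{2s}$ of $\Phi$ (Definition~\ref{RIP}) under which
\begin{equation}\label{err}
\norm{x^\#-x}_2\le\frac{C_0}{\sqrt s}\norm{x-x|_s}_1+C_1\eta .
\end{equation}
Here $\Phi$ is real, while $x$, $z$ and $e$ have quaternion entries.

Our starting point is the theorem of Bade\'nska and B{\l}aszczyk \cite[Theorem~4.1]{BB1}, which gives \eqref{err} in this setting for $\delta_{2s}<1/3$. They later obtained $\delta_{2s}<\sqrt2-1$, also for quaternion matrices \cite{BB2}. For real signals Cai and Zhang \cite{CZ} reached $\delta_{2s}<1/\sqrt2$, and the extension of this result to block sparse signals by Chen and Li \cite{CL} covers quaternions as blocks of length four. By the examples in \cite{DG,CZ}, no larger constant works for all signals and all $s$. In fact, a real matrix reconstructs all $s$-sparse vector valued signals if and only if it reconstructs all real ones \cite{FG,LL}; see also \cite{BF}.

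A larger constant must therefore take the signal into account. Conditions that improve with the rank of the signal are known for other algorithms \cite{DE,LBJ}, but rank alone does not help \eqref{P} in the worst case \cite{DE}. The closest earlier result on \eqref{P} itself is due to Eldar and Rauhut \cite{ER}, who treat random phases on a fixed support $S$. For four real components their Theorem~4.4 is informative only if $\norm{\Phi_S^\dagger\phi_j}_2=O(1/\sqrt{\log n})$ for the columns $\phi_j$ outside $S$. Thus it gives no fixed bound on $\delta_{2s}$.

In this article we measure the concentration of the phases of $x$ by one number $\lambda=\lambda_s(x)\in[1/4,1]$ (Definition~\ref{lam}). The main result, Theorem~\ref{main}, gives \eqref{err} with explicit constants under the condition
\begin{equation}\label{cond}
\delta_{2s}<\sqrt{\frac2{3+\lambda}}\qquad(s\ge40),
\end{equation}
and under a slightly stronger condition for $s<40$. The result is deterministic and does not depend on $m$ or $n$. For every $s$ the bound equals $1/\sqrt2$ when $x|_s$ is a real vector times a single quaternion and has $s$ nonzero entries. For every other signal it is strictly larger. For random phases, as in the experiments of \cite{BB1}, it tends to $\sqrt{8/13}\approx0.784$. This gain is special to real measurements: for quaternion matrices it is impossible, whatever the phases are.

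We also study how far one can go. The bound cannot exceed $1/\sqrt{1+\lambda}$ for large $s$ (Theorem~\ref{upper}), and this value is the exact asymptotic threshold for $\lambda$ in an interval $[\lambda_0,1]$ (Theorem~\ref{exact}). The number $\lambda_0<1$ given by our proof is very close to $1$. For smaller $\lambda$ we do not determine the exact threshold. At $\lambda=1/4$ it lies between $0.784$ and $0.87$.

The plan is the following. Section~2 fixes the notation and introduces $\lambda_s(x)$. Section~3 derives consequences of the restricted isometry property, the main one being the nuclear norm estimate of Lemma~\ref{nuclear}. Section~4 describes nearly extremal vectors of the kernel and is needed only for Theorem~\ref{exact}. The reconstruction results are stated and proved in Sections~5 and~6, and Section~7 contains the counterexamples.

\section{Quaternion signals and their phases}

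We identify $a+b\mathbf i+c\mathbf j+d\mathbf k\in\HH$ with the row $(a,b,c,d)\in\R^4$. A signal $x\in\HH^n$ is then a real $n\times4$ matrix, and for real $\Phi$ the product $\Phi x$ is the usual matrix product.

More generally, for $H\in\R^{n\times k}$ with rows $H_j$ of Euclidean length $|H_j|$ we put
$$\norm H_1=\sum_j|H_j|,\qquad\norm H_2^2=\sum_j|H_j|^2,\qquad\norm H_\infty=\max_j|H_j|.$$
The support of $H$ is the set of indices of its nonzero rows, and $H$ is $b$-sparse if there are at most $b$ of them. For a set $U$ of indices, $H_U$ is obtained by setting the rows outside $U$ to zero. We use the real inner product $\ip{G,H}=\operatorname{tr}G^\top H$, the operator norm $\norm\cdot_\op$ and the nuclear norm
$$\norm H_*=\max_{\norm O_\op\le1}\ip{O,H}\ \ge\ \norm H_2 .$$
If the columns of $H$ are orthogonal, then $\norm H_*$ is the sum of their lengths.

\begin{definition}\label{lam}
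Let $S$ be the set of indices of $s$ largest entries of $x\in\HH^n$, so that $x|_s=x_S$. For $i\in S$ write $x_i=|x_i|u_i$ with $|u_i|=1$. The phase concentration of $x$ is
$$\lambda_s(x)=\max_{q\in\HH,\ |q|=1}\ \frac1s\sum_{i\in S}\big(\mathrm{Re}(u_i\overline q)\big)^2 .$$
If ties or zero entries leave a choice of $S$ or of the $u_i$, we take one giving the smallest value.
\end{definition}

Let $\Sigma\in\R^{n\times4}$ have rows $u_i$ for $i\in S$ and zero rows elsewhere. Then
\begin{equation}\label{Sigma}
\norm\Sigma_2^2=s,\qquad\norm\Sigma_\op^2=s\lambda_s(x).
\end{equation}
Hence $1/4\le\lambda_s(x)\le1$, and $\lambda_s(x)=1$ only if all $u_i$ agree up to sign.

The next lemma is the geometric source of \eqref{cond}. It says that if many vectors are long, then some $b$ of them are long in a common direction.

\begin{lemma}\label{caps}
Let $k\in\{2,3\}$, $K_2=0.54$, $K_3=1$, and let $b\ge1$ be an integer. Suppose that $z_1,\dots,z_n\in\R^k$ satisfy $\sum_{j\in J}\ip{z_j,\theta}^2\le b$ for all unit vectors $\theta$ and all $J$ with $\#J\le b$. Then
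$$\sum_j(|z_j|-1)_+\le K_kb .$$
\end{lemma}

\begin{proof}
For each $\theta$, fewer than $b$ indices satisfy $|\ip{z_j,\theta}|>1$, since $b$ such indices would violate the assumption. Consequently
$$\sum_j\ip{z_j,\theta}^2\,\one_{\{|\ip{z_j,\theta}|>1\}}\le b .$$
Average this over the unit sphere. It is enough to show that a vector of length $\zeta>1$ contributes at least $(\zeta-1)/K_k$. For $k=3$ a coordinate of $\theta$ is uniform on $[-1,1]$, and the contribution is
$$\zeta^2\int_{1/\zeta}^1t^2\,dt=(\zeta-1)\frac{\zeta^2+\zeta+1}{3\zeta}\ge\zeta-1 .$$

For $k=2$ and $t=1/\zeta$ the contribution is $\zeta^2(\arccos t+t\sqrt{1-t^2})/\pi$. So we need
$$F(t)=0.54\big(\arccos t+t\sqrt{1-t^2}\big)-\pi t(1-t)\ge0\quad\text{on }[0,1].$$
The derivative $F'(t)=\pi(2t-1)-1.08\,t^2/\sqrt{1-t^2}$ is concave, and
$$-0.04<F'(0.56)<0<F'(0.57),\qquad F(0.56)>0.003 .$$
Thus $F'<0$ on $[0,0.56]$ and $F'>-0.04$ on $[0.56,0.57]$, which gives $F>0$ on $[0,0.57]$. On $[0.57,1]$ the function $F$ first increases and then decreases to $F(1)=0$.
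\end{proof}

We also need the sparse representation of a polytope of Cai and Zhang \cite[Lemma~1.1]{CZ}, in the following form.

\begin{lemma}\label{sample}
Let $f\in\R^{n\times k}$ and let $b\ge0$ be an integer.
\begin{itemize}
\item[(a)] If $\tau>0$, $\norm f_\infty\le\tau$ and $\norm f_1\le b\tau$, there is a random $b$-sparse $\tilde f$, supported in $\supp f$, with $\E\tilde f=f$ and $\E\norm{\tilde f}_2^2=\tau\norm f_1$.
\item[(b)] If $b\ge1$, there are a set $A\subset\supp f$ with $\#A\le b$ and a random $(b-\#A)$-sparse $\tilde f$, supported in $\supp f\setminus A$, with $\E\tilde f=f_{A^c}$ and $\E\norm{\tilde f}_2^2\le\norm f_1^2/b$.
\end{itemize}
\end{lemma}

\begin{proof}
The vector $(|f_j|/\tau)_j$ belongs to the polytope $\{p\in[0,1]^n:\sum p_j\le b\}$, whose vertices have entries $0$ and $1$. So it is the mean of a random vertex $\chi$. Put $\tilde f_j=\chi_j\tau f_j/|f_j|$ on $\supp f$. This proves (a). For (b), with $f\ne0$, take $\tau=\norm f_1/b$ and $A=\{j:|f_j|>\tau\}$. Then $\norm{f_{A^c}}_1\le(b-\#A)\tau$, and (a) applies to $f_{A^c}$.
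\end{proof}

\section{Restricted Isometry Property}

\begin{definition}\label{RIP}
The restricted isometry constant $\delta_{2s}$ of $\Phi\in\R^{m\times n}$, $n\ge2s$, is the least $\delta\ge0$ such that
$$(1-\delta)\norm v_2^2\le\norm{\Phi v}_2^2\le(1+\delta)\norm v_2^2\quad\text{for all $2s$-sparse }v\in\R^n .$$
\end{definition}

In this section and the next we assume that $\delta_{2s}\le\delta$, where $0<\delta<1$. We fix a set $S$ with $\#S=s$, put $T=S^c$, and write
$$\rho=\frac\delta{\sqrt{1-\delta^2}},\qquad\nu(H)=\frac{\norm{\Phi H}_2}{\sqrt{1-\delta}},\qquad\cL(H)=\frac\rho{\sqrt s}\norm{H_T}_1+\sqrt2\,\nu(H).$$
Since $\Phi$ is injective on vectors supported in $S$, the function $\cL$ is a norm on $\R^{n\times k}$.

Let $\Phi_U$ be $\Phi$ with the columns outside $U$ set to zero, and let $\Phi_U^\dagger$ be its pseudoinverse. For $\#U\le2s$ we have
\begin{equation}\label{ls}
H_U=\Phi_U^\dagger\Phi H-\Phi_U^\dagger\Phi H_{U^c},\qquad\norm{\Phi_U^\dagger\Phi H}_2\le\nu(H).
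\end{equation}

The first lemma is a form of the known estimate behind the bound $1/\sqrt2$ (cf.\ \cite{CZ,RV}). Its part (a) is a version of Wielandt's inequality.

\begin{lemma}\label{nsp}
\begin{itemize}
\item[(a)] If $U\cap J=\emptyset$ and $\#U+\#J\le2s$, then $\norm{\Phi_U^\dagger\Phi_J}_\op\le\rho$.
\item[(b)] If $b=2s-\#U\ge1$, then every $H\in\R^{n\times k}$ satisfies
$$\norm{H_U}_2\le\frac\rho{\sqrt b}\norm{H_{U^c}}_1+\nu(H),\qquad\norm H_2\le\frac{\norm{H_{U^c}}_1}{\sqrt{b(1-\delta^2)}}+\nu(H).$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $w\in\R^n$ be supported in $J$ and let $u=\Phi_U^\dagger\Phi w$. Then $\ip{\Phi u,\Phi(u-w)}=0$ and $\ip{u,w}=0$, so
$$\norm u_2^2=\ip{u,(I-\Phi^\top\Phi)(u-w)}\le\delta\norm u_2\big(\norm u_2^2+\norm w_2^2\big)^{1/2}.$$
This gives $\norm u_2\le\rho\norm w_2$.

(b) Apply Lemma~\ref{sample}(b) to $f=H_{U^c}$. Put $V=U\cup A$ and $t=\norm f_1/\sqrt b$, so that $H_{V^c}=\E\tilde f$ and $\E\norm{\tilde f}_2\le t$. By \eqref{ls} and (a),
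$$\norm{H_V}_2\le\nu(H)+\E\norm{\Phi_V^\dagger\Phi\tilde f}_2\le\nu(H)+\rho t,\qquad\norm{H_{V^c}}_2\le t .$$
Both claims follow, since $1+\rho^2=1/(1-\delta^2)$.
\end{proof}

Lemma~\ref{nsp} implies $\norm{H_S}_*^2\le k\,\cL(H)^2$. The key step of the article is to lower the factor $k$. From now on let
\begin{equation}\label{theta}
\vartheta=\frac12\quad\text{if }s\ge40,\qquad\vartheta=\frac2\pi\quad\text{if }s<40 .
\end{equation}

\begin{lemma}\label{nuclear}
Suppose that $\rho^2\le8/5$. For $1\le k\le4$ and $H\in\R^{n\times k}$,
$$\norm{H_S}_*^2\le\big(1+\vartheta(k-1)\big)\cL(H)^2 .$$
\end{lemma}

\begin{proof}
We say that $P_k(\beta,\alpha)$ holds if
$$\norm{H_S}_*\le\beta\Big(\frac\rho{\sqrt s}\norm{H_T}_1+\alpha\,\nu(H)\Big)\quad\text{for all }H\in\R^{n\times k}.$$
We need this with $\beta^2\le1+\vartheta(k-1)$ and $\alpha\le\sqrt2$. By Lemma~\ref{nsp}, $P_1(1,1)$ holds.

\emph{Step 1: adding columns.} We average over directions, in the spirit of \cite{FG,LL}. Let $l<k$ and let $Q$ be a uniformly random $k\times l$ matrix with orthonormal columns. Put $c_{k,l}=\E|\theta^\top Q|$, where $|\theta|=1$. Since $\E QQ^\top=\frac lkI$, we have
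$$\E\norm{H_SQ}_*\ge\tfrac lk\norm{H_S}_*,\qquad\E\norm{H_TQ}_1=c_{k,l}\norm{H_T}_1,\qquad\E\,\nu(HQ)\le\sqrt{l/k}\;\nu(H).$$
Therefore
\begin{equation}\label{lift}
P_l(\beta,\alpha)\quad\Longrightarrow\quad P_k\Big(\frac{k\,c_{k,l}}l\,\beta,\ \frac{\sqrt{l/k}}{c_{k,l}}\,\alpha\Big).
\end{equation}
Integration over the sphere gives $c_{2,1}=\frac2\pi$, $c_{3,1}=\frac12$, $c_{4,1}=\frac4{3\pi}$ and $c_{4,3}=\frac8{3\pi}$. Starting from $P_1(1,1)$ we obtain, for $k=2,3,4$, the values $\beta=\frac4\pi,\frac32,\frac{16}{3\pi}$, each with $\alpha<1.2$. They satisfy $\beta^2\le1+\frac2\pi(k-1)$. This settles the case $s<40$.

\emph{Step 2: a direct estimate for $k=2,3$.} Let $s\ge40$. Choose an integer $b$ such that $p=b/s$ lies in $[0.675,0.7]$ if $k=2$, and in $[0.52,0.55]$ if $k=3$. Put $r=s-b$ and
$$\xi=\frac{\rho(K_kb-r)}{\sqrt{br}}>0 .$$
Then
$$d_k:=p(1-\xi^2)\ge p-\frac85\cdot\frac{((1+K_k)p-1)^2}{1-p}.$$
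The right hand side is concave in $p$. Its values at the endpoints of the two intervals show that
\begin{equation}\label{dk}
d_2\ge0.667,\qquad d_3\ge0.514 .
\end{equation}
In particular $\xi<1$.

Let $A\subset T$ index $r$ longest rows of $H_T$, let $a$ be the smallest of their lengths, and put $U=S\cup A$. Choose $O$ with $\norm O_\op\le1$ and $\ip{O,H_U}=\norm{H_U}_*$. By Lemma~\ref{nsp}(a), the rows $z_j$ of
$$Z=\frac{\sqrt b}\rho\big(\Phi_U^\dagger\Phi_{U^c}\big)^\top O$$
satisfy the assumption of Lemma~\ref{caps}, because $\#U+b=2s$. We have $\norm O_2\le\sqrt k$, and $|H_j|\le a$ outside $U$. So \eqref{ls} yields
\begin{equation}\label{above}
\begin{aligned}
\norm{H_U}_*&\le\frac\rho{\sqrt b}\sum_{j\notin U}|z_j||H_j|+\sqrt k\,\nu(H)\\
&\le\frac\rho{\sqrt b}\big(\norm{H_T}_1-ra+K_kba\big)+\sqrt k\,\nu(H)\\
&=\frac\rho{\sqrt b}\norm{H_T}_1+\xi\sqrt r\,a+\sqrt k\,\nu(H).
\end{aligned}
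\end{equation}
If $O'$ and $O''$ are supported in $S$ and $A$ and have operator norm at most $1$, then $\sqrt{1-\xi^2}\,O'+\xi O''$ has operator norm at most $1$ as well. Hence
\begin{equation}\label{below}
\norm{H_U}_*\ge\sqrt{1-\xi^2}\,\norm{H_S}_*+\xi\norm{H_A}_*\ge\sqrt{1-\xi^2}\,\norm{H_S}_*+\xi\sqrt r\,a .
\end{equation}
The terms containing $a$ in \eqref{above} and \eqref{below} cancel, and we get $P_k(d_k^{-1/2},\sqrt{kp})$. Here $\sqrt{kp}<1.3$, while $1/d_2<3/2$ and $1/d_3<2$ by \eqref{dk}.

\emph{Step 3: $k=4$.} Apply \eqref{lift} with $l=3$. It gives $\beta^2\le(32/(9\pi))^2/0.514<5/2$ and $\alpha<1.3\cdot1.03<\sqrt2$.
\end{proof}

To combine these four estimates we change coordinates in $\R^4$, by a change of density of the kind used by Lewis \cite{Lew}.

\begin{lemma}\label{mix}
Let $\Sigma\in\R^{n\times4}$ be supported in $S$, with $\norm\Sigma_2^2\le s$ and $\norm\Sigma_\op^2\le\lambda s$. For every $H\in\R^{n\times4}$ there is $F\in\R^{n\times4}$, whose columns are linear combinations of the columns of $H$, such that:
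\begin{itemize}
\item[(i)] the columns of $F_S$ are orthogonal, with lengths $t_1\ge\dots\ge t_4$;
\item[(ii)] $\cL(FD)\le\cL(H)\norm D_2$ for every real matrix $D$ with four rows;
\item[(iii)] $\ip{\Sigma,H}^2\le s\sum_iw_it_i^2$ for some $w_i\in[0,\lambda]$ with $\sum_iw_i\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume $H\ne0$. The norm $\cL$ has the form $\cL(H)=\sum_l\norm{R_lH}_2$ with fixed real matrices $R_l$. Omitting the terms with $R_lH=0$, define
$$M=\frac1{\cL(H)}\sum_l\frac{(R_lH)^\top R_lH}{\norm{R_lH}_2}.$$
This matrix is positive semidefinite with trace $1$. The Cauchy--Schwarz inequality gives
$$\cL(HD)\le\cL(H)\norm{M^{1/2}D}_2 ,$$
and in particular $H$ vanishes on $\ker M$. Put $F=H(M^{1/2})^\dagger V$, with an orthogonal matrix $V$ chosen by the singular value decomposition so that (i) holds. Then (ii) holds too, and $H=FV^\top M^{1/2}$. Since $\norm{M^{1/2}}_2=1$,
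$$\ip{\Sigma,H}^2\le\norm{\Sigma^\top F}_2^2=\sum_it_i^2\norm{\Sigma^\top v_i}_2^2,$$
where the $v_i$ are the normalized columns of $F_S$, and $v_i=0$ if $t_i=0$. The numbers $w_i=\norm{\Sigma^\top v_i}_2^2/s$ are as required in (iii).
\end{proof}

\section{Nearly extremal vectors in the kernel}

In this section we assume in addition that $1\le\rho^2\le1.1$ and $s\ge10^4$. In the first two lemmas $h\in\R^n$ satisfies $\Phi h=0$ and $\norm{h_T}_1=s$, so that $\norm{h_S}_2^2\le\rho^2s$ by Lemma~\ref{nsp}. We put
$$a=0.27,\qquad W=\{j\in T:|h_j|\ge a\},\qquad L=T\setminus W .$$

We first show that small entries make the bound $\rho^2s$ unattainable. The proof modifies the comparison of two sparse vectors used in \cite{CZ}.

\begin{lemma}\label{light}
We have $\rho^{-2}\norm{h_S}_2^2\le s-0.0009\norm{h_L}_1+1$.
\end{lemma}

\begin{proof}
Let $\kappa=(1+\delta)/(1-\delta)$. Then $\rho^2=(\kappa-1)^2/(4\kappa)$ and $\kappa\ge3+2\sqrt2$. Choose $L'\subset L$ such that $\ell=\norm{h_{L'}}_1$ satisfies
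$$0.03\norm{h_L}_1-a\le\ell\le0.03\norm{h_L}_1 ,$$
and let $r=\lceil\ell/a\rceil\le s$. By Lemma~\ref{sample}(a), $h_{L'}$ is the mean of a random $r$-sparse vector $\tilde g$ with $\E\norm{\tilde g}_2^2=a\ell$. Lemma~\ref{sample}(b), for $f=h_{T\setminus L'}$ and $b=s$, gives a set $A$ and a vector $\tilde f$, which we take independent of $\tilde g$. Let $J\subset S$ index $r$ entries of $h_S$ of smallest modulus, and let $U=(S\setminus J)\cup A$. The random vectors
$$u=\frac\kappa{\kappa-1}h_U+h_J+\frac12\tilde f,\qquad w=-\frac1{\kappa-1}h_U+\frac12\tilde f+\tilde g$$
are both $2s$-sparse.

Since $\E u+\E w=h$, the means of $\Phi u$ and $\Phi w$ are opposite. By independence, the variance of $\Phi w$ is at least that of $\Phi u$. Thus $\E\norm{\Phi u}_2^2\le\E\norm{\Phi w}_2^2$, and so $\E\norm u_2^2\le\kappa\,\E\norm w_2^2$. Expanding and multiplying by $(\kappa-1)/\kappa$, we obtain
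$$\norm{h_U}_2^2+\Big(1-\frac1\kappa\Big)\norm{h_J}_2^2\le\rho^2\frac{(s-\ell)^2}s+(\kappa-1)a\ell .$$
Now $\norm{h_J}_2^2\le\frac rs\norm{h_S}_2^2\le\rho^2(\ell/a+1)$. Therefore
$$\rho^{-2}\norm{h_S}_2^2\le s-2\ell+\frac{\ell^2}s+\Big(\frac1{\kappa a}+\frac{4\kappa a}{\kappa-1}\Big)\ell+\frac1\kappa .$$
The expression in parentheses decreases in $\kappa$ and is below $1.94$ at $\kappa=3+2\sqrt2$. Also $\ell/s\le0.03$. So the right hand side is at most $s-0.03\,\ell+1/\kappa$, which implies the claim.
\end{proof}

Next we show that if $h$ is nearly extremal, then the rest of the kernel is controlled by its entries on $L$.

\begin{lemma}\label{rigid}
There is an absolute constant $K$ with the following property. If $\norm{h_S}_2^2\ge(1-10^{-6})\rho^2s$, and $g\in\R^n$ satisfies $\Phi g=0$ and $\sum_{j\in W}\sgn(h_j)g_j=0$, then
$$\frac{\sqrt s}\rho\norm{g_S}_2\le K\norm{g_L}_1 .$$
\end{lemma}

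\begin{proof}
Put $G=\norm{g_L}_1$ and $r=\lfloor s/1000\rfloor\ge s/2000$. If $\#W\le r$, apply Lemma~\ref{nsp}(b) with $U=S\cup W$. Otherwise let $B\subset W$ index $r$ entries of $g_W$ of largest modulus, and let $\gamma$ be the smallest of these moduli. Since $\#W\le s/a$, Lemma~\ref{nsp}(b) with $U=S\cup B$ gives
$$\norm{g_S}_2\le\frac\rho{\sqrt{s-r}}\Big(\frac{\gamma s}a+G\Big).$$
We are done if $\gamma=0$. If $\gamma>0$, rescale $g$ so that $\gamma=a$. It remains to bound $G/s$ from below by a positive absolute constant.

Let $B_\pm=\{j\in B:\pm h_jg_j>0\}$ and $r_\pm=\#B_\pm$. For $j\in B$ put $y_j=|h_j|+|g_j|\ge2a$, and let $Y=\sum_By_j^2$. On $W$, the entry $h_j\pm g_j$ can have the sign opposite to $h_j$ only for $j\in B_\mp$, and then its modulus is at most $y_j-2a$. Using $\sum_W\sgn(h_j)g_j=0$ we conclude that
$$\norm{(h\pm g)_{T\setminus B_\pm}}_1\le s+\Delta_\pm,\qquad\Delta_\pm=G-\sum_{B_\pm}y_j+2\sum_{B_\mp}(y_j-2a).$$
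Lemma~\ref{nsp}(b) for $h\pm g$ and $U=S\cup B_\pm$ now gives
$$\rho^{-2}\Big(\norm{h_S\pm g_S}_2^2+\sum_{B_\pm}y_j^2\Big)\le\frac{(s+\Delta_\pm)^2}{s-r_\pm}=s+2\Delta_\pm+r_\pm+\frac{(\Delta_\pm+r_\pm)^2}{s-r_\pm}.$$
As $y_j\ge1/2$, we have $|1-y_j|\le y_j$, so $|\Delta_\pm+r_\pm|\le G+2\sum_By_j\le G+2\sqrt{rY}$. Adding the inequalities for the two signs and using $8a-1=1.16$, we get
$$2(1-10^{-6})s+\frac Y{1.1}\le2s+4G+\sum_B(2y_j-1.16)+\frac{4G^2+16rY}{s-r}.$$
Since $2y-1.16\le y^2/1.16$ and $\frac1{1.1}-\frac1{1.16}-\frac{16}{999}>0.03$, it follows that
$$0.03\,Y\le2\cdot10^{-6}s+4G+5G^2/s .$$
But $0.03\,Y\ge0.12\,a^2r>4\cdot10^{-6}s$. Hence $G\ge4\cdot10^{-7}s$.
\end{proof}

Together the two lemmas show that a second component can be estimated at almost no cost.

\begin{lemma}\label{two}
There is an absolute constant $c\in(0,10^{-3}]$ such that all $h,g\in\R^n$ with $\Phi h=\Phi g=0$ and $\ip{h_S,g_S}=0$ satisfy
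$$\norm{h_S}_2+c\norm{g_S}_2\le\Big(1+\frac1s\Big)\frac\rho{\sqrt s}\sum_{j\in T}\sqrt{h_j^2+g_j^2}.$$
\end{lemma}

\begin{proof}
Denote the last sum by $R$, and put $X=\sqrt s\norm{h_S}_2/\rho$ and $Y=\sqrt s\norm{g_S}_2/\rho$. By Lemma~\ref{nsp}, $X\le\norm{h_T}_1$ and $Y\le\norm{g_T}_1$. The case $h_T=0$ is thus clear. Otherwise scale both vectors so that $\norm{h_T}_1=s$. Then $R\ge s$, and it suffices to prove $X+cY\le R+1$.

If $X^2\le(1-10^{-6})s^2$, then $X+cY\le\sum_T(\sqrt{1-c^2}\,|h_j|+c|g_j|)\le R$. If $\norm{g_T}_1\ge2s$, then $X+cY\le\norm{g_T}_1\le R$.

In the remaining case Lemma~\ref{light} gives
$$\norm{h_L}_1\le\frac{10^{-6}s+1}{0.0009}\le\frac s2,\qquad X\le s-0.0004\norm{h_L}_1+1 .$$
The number $\alpha=\sum_W\sgn(h_j)g_j/\norm{h_W}_1$ therefore satisfies $|\alpha|\le4$, and Lemma~\ref{rigid} applies to $g-\alpha h$. By orthogonality $\norm{g_S}_2\le\norm{g_S-\alpha h_S}_2$, so $Y\le K(\norm{g_L}_1+4\norm{h_L}_1)$. Thus
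$$X+cY\le1+\norm{h_W}_1+\sum_{j\in L}\big((0.9996+4cK)|h_j|+cK|g_j|\big).$$
This is at most $1+R$ once $c$ is so small that $(0.9996+4cK)^2+(cK)^2\le1$.
\end{proof}

\section{Stable reconstruction from noisy data}

We return to the model
$$y=\Phi x+e,\qquad x\in\HH^n,\quad\Phi\in\R^{m\times n},\quad e\in\HH^m,\quad\norm e_2\le\eta .$$
The following theorem strengthens \cite[Theorem~4.1]{BB1}. For $\lambda=1$ it places no restriction on the signal and gives the known bound $1/\sqrt2$.

\begin{theorem}\label{main}
Let $\lambda\in[1/4,1]$ and $\Gamma=\lambda+\vartheta(1-\lambda)$, with $\vartheta$ as in \eqref{theta}. Suppose that $\Phi\in\R^{m\times n}$ satisfies $\delta_{2s}\le\delta$, where
$$0<\delta<\frac1{\sqrt{1+\Gamma}}\qquad\Big(\text{that is, }\delta<\sqrt{\tfrac2{3+\lambda}}\text{ when }s\ge40\Big).$$
Then for every $x\in\HH^n$ with $\lambda_s(x)\le\lambda$, every solution $x^\#\in\HH^n$ of \eqref{P} satisfies
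$$\norm{x^\#-x}_2\le\frac{C_0}{\sqrt s}\norm{x-x|_s}_1+C_1\eta$$
with
$$C_0=\frac2{\sqrt{1-\delta^2}-\delta\sqrt\Gamma},\qquad C_1=\frac{2+\sqrt{2\Gamma}\,C_0}{\sqrt{1-\delta}}.$$
\end{theorem}

\begin{proof}
The assumption means that $\mu=\rho\sqrt\Gamma<1$. As $\Gamma\ge5/8$, we have $\rho^2<8/5$. Take $S$ and $\Sigma$ as in Section~2 and let $h=x^\#-x$. Both $x$ and $x^\#$ are feasible, so $\norm{\Phi h}_2\le2\eta$ and $\norm{x+h}_1\le\norm x_1$. We have $|x_i+h_i|\ge|x_i|+\ip{u_i,h_i}$ on $S$, and $|x_i+h_i|\ge|h_i|-|x_i|$ on $T$. Summing gives
\begin{equation}\label{cone}
\norm{h_T}_1\le|\ip{\Sigma,h}|+2\norm{x_T}_1 .
\end{equation}

By \eqref{Sigma}, Lemma~\ref{mix} applies to $H=h$. Write $\cL=\cL(h)$. If $D$ consists of the first $k$ columns of $\diag(t_1,\dots,t_4)$, then
$$\norm{(FD)_S}_*=\norm D_2^2=t_1^2+\dots+t_k^2 .$$
Lemma~\ref{nuclear} and property (ii) therefore give
$$t_1^2+\dots+t_k^2\le\big(1+\vartheta(k-1)\big)\cL^2,\qquad k=1,\dots,4 .$$
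Since the $t_i$ decrease, this implies $\sum_i(t_i^2-\vartheta\cL^2)_+\le(1-\vartheta)\cL^2$. Hence
$$\sum_iw_it_i^2\le\vartheta\cL^2+\lambda\sum_i(t_i^2-\vartheta\cL^2)_+\le\Gamma\cL^2 ,$$
and by (iii)
\begin{equation}\label{pair}
|\ip{\Sigma,h}|\le\sqrt{s\Gamma}\,\cL=\mu\norm{h_T}_1+\sqrt{2s\Gamma}\,\nu(h).
\end{equation}

From \eqref{cone} and \eqref{pair} we get
\begin{equation}\label{tail}
\norm{h_T}_1\le\frac{2\norm{x_T}_1+\sqrt{2s\Gamma}\,\nu(h)}{1-\mu}.
\end{equation}
Finally, Lemma~\ref{nsp}(b) with $U=S$ gives
\begin{equation}\label{full}
\norm h_2\le\frac{\norm{h_T}_1}{\sqrt{s(1-\delta^2)}}+\nu(h).
\end{equation}
Substituting \eqref{tail} and $\nu(h)\le2\eta/\sqrt{1-\delta}$ yields the stated constants.
\end{proof}

For $\lambda$ near $1$ and large $s$, the number $\vartheta$ in the condition on $\delta$ can be replaced by $0$. By Theorem~\ref{upper} below, this is best possible.

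\begin{theorem}\label{exact}
There is an absolute constant $\lambda_0<1$ with the following property. For $\lambda\in[\lambda_0,1]$ and
$$0<\delta<\frac1{\sqrt{1+\lambda}}$$
there are $s_0,C_0,C_1$, depending only on $\lambda$ and $\delta$, such that every solution of \eqref{P} satisfies \eqref{err} whenever $s\ge s_0$, $\Phi\in\R^{m\times n}$ has $\delta_{2s}\le\delta$, and $\lambda_s(x)\le\lambda$.
\end{theorem}

\begin{proof}
Let $\lambda_0=1/(1+c^2)$, with $c$ from Lemma~\ref{two}. By Theorem~\ref{main} for $\lambda=1$, we may assume that $\delta\ge1/\sqrt2$. Fix $\delta'\in(\delta,1/\sqrt{1+\lambda})$ and put $\rho'=\delta'/\sqrt{1-\delta'^2}$. Then $1\le\rho'^2<1/\lambda\le1.1$. Choose $s_0\ge10^4$ so that
$$\mu=(1+1/s_0)\rho'\sqrt\lambda<1 .$$
We keep the notation $S,\Sigma,h$ of the previous proof.

Consider first any real matrix $\Psi$ with $\delta_{2s}\le\delta'$, and any $H$ with four columns such that $\Psi H=0$. Apply Lemma~\ref{mix} with $\Psi,\delta'$ in place of $\Phi,\delta$. The columns $f_i$ of $F$ lie in $\ker\Psi$. Lemma~\ref{two} for the vectors $t_1f_1$ and $ct_2f_2$, combined with (ii), gives
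$$\big(t_1^2+c^2t_2^2\big)^{1/2}\le\Big(1+\frac1s\Big)\frac{\rho'}{\sqrt s}\norm{H_{S^c}}_1 .$$
Since $\lambda\ge\lambda_0$, we have $\sum_iw_it_i^2\le\lambda t_1^2+(1-\lambda)t_2^2\le\lambda(t_1^2+c^2t_2^2)$. By (iii),
\begin{equation}\label{kernel}
|\ip{\Sigma,H}|\le\mu\norm{H_{S^c}}_1 .
\end{equation}

We now extend $h$ to an element of the kernel of such a matrix. Let $\epsilon=(\delta'-\delta)/3<0.1$. Let $p_1,\dots,p_4$ be the columns of $\Phi h/\norm{\Phi h}_2$, or zero if $\Phi h=0$. Let $P$ be the orthogonal projection of $\R^{4s}$ onto the complement of $\one=(1,\dots,1)^\top$. For $v\in\R^n$ and $z_1,\dots,z_4\in\R^{4s}$ define
$$\Psi(v,z_1,\dots,z_4)=\Big(\Phi v+\frac\epsilon{\sqrt{2s}}\sum_{i=1}^4\ip{\one,z_i}p_i,\ Pz_1,\dots,Pz_4\Big).$$
On a $2s$-sparse unit vector, the term containing $\epsilon$ has norm at most $\epsilon$. Moreover $\frac12\norm{z_i}_2^2\le\norm{Pz_i}_2^2\le\norm{z_i}_2^2$ and $1-\delta\le\frac12$. So the norm of the image lies between $\sqrt{1-\delta}-\epsilon$ and $\sqrt{1+\delta}+\epsilon$, and $\Psi$ has $\delta_{2s}\le\delta+3\epsilon=\delta'$.

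Extend $\Sigma$ by zeros. Extend the $i$-th column of $h$ by
$$z_i=-\frac{\sqrt{2s}\,\norm{\Phi h}_2}{4s\epsilon}\,\one,\qquad z_j=0\quad(j\ne i).$$
The resulting matrix $H$ satisfies $\Psi H=0$, and \eqref{kernel} becomes
$$|\ip{\Sigma,h}|\le\mu\Big(\norm{h_T}_1+\frac{4\sqrt{2s}}\epsilon\norm{\Phi h}_2\Big).$$
Using this in place of \eqref{pair}, we conclude from \eqref{cone} and \eqref{full} as before.
\end{proof}

\section{Stable reconstruction from noiseless data}

Let now $\eta=0$, so that the constraint in \eqref{P} reads $\Phi z=\Phi x$.

\begin{corollary}\label{noiseless}
Under the assumptions of Theorem~\ref{main} with $\eta=0$,
$$\norm{x^\#-x}_1\le\sqrt2\,C_0\norm{x-x|_s}_1,\qquad\norm{x^\#-x}_2\le\frac{C_0}{\sqrt s}\norm{x-x|_s}_1 .$$
In particular, every $s$-sparse $x$ with $\lambda_s(x)\le\lambda$ is the unique solution of \eqref{P}.
\end{corollary}

\begin{proof}
Only the first inequality needs a proof. Lemma~\ref{nsp} gives $\norm{h_S}_1\le\sqrt s\norm{h_S}_2\le\rho\norm{h_T}_1$. By \eqref{tail},
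$$\norm h_1\le\frac{2(1+\rho)}{1-\mu}\norm{x_T}_1=\big(\delta+\sqrt{1-\delta^2}\big)C_0\norm{x_T}_1 ,$$
and $\delta+\sqrt{1-\delta^2}\le\sqrt2$.
\end{proof}

Typical signals have almost the smallest possible phase concentration. The next statement includes the Gaussian signals used in the experiments of \cite{BB1}.

\begin{corollary}
For every $\delta<\sqrt{8/13}$ there are $s_0$ and $t>0$ such that the following holds for $s\ge s_0$. Let $x\in\HH^n$ have $s$ nonzero entries, with arbitrary fixed positions and moduli, and with independent phases uniform on the unit sphere of $\HH$. Then, with probability at least $1-e^{-2t^2s}$, the signal $x$ is the unique solution of \eqref{P} with $\eta=0$ simultaneously for all real matrices with $\delta_{2s}\le\delta$.
\end{corollary}

\begin{proof}
Choose $t\in(0,1/4)$ with $\delta<\sqrt{2/(3+\lambda)}$ for $\lambda=\frac14+2t$, and let $s_0=\max(40,t^{-2})$. The matrix $\frac1s\Sigma^\top\Sigma-\frac14I$ is the average of $s$ independent centred matrices, each of squared Frobenius norm $3/4$. Hence $\E\lambda_s(x)\le\frac14+s^{-1/2}\le\frac14+t$. Changing one phase changes $\lambda_s(x)$ by at most $1/s$. By the bounded differences inequality \cite{McD}, $\lambda_s(x)$ exceeds its mean by more than $t$ with probability at most $e^{-2t^2s}$. Now apply Corollary~\ref{noiseless}.
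\end{proof}

\section{Examples of failed reconstruction}

Our examples adapt the projection matrices of Davies and Gribonval \cite{DG} and of Cai and Zhang \cite{CZ}.

\begin{theorem}\label{upper}
Let $\lambda\in[1/4,1]$ and $1/\sqrt{1+\lambda}<\delta<1$. For every sufficiently large $s$ divisible by $4$ there are a real matrix $\Phi$ with $\delta_{2s}\le\delta$ and an $s$-sparse quaternion signal $x$ with $\lambda_s(x)=\lambda$ which is not a solution of \eqref{P} for $y=\Phi x$ and $\eta=0$.
\end{theorem}

\begin{proof}
Put $R=\sqrt{1+\lambda}$, $a=\sqrt\lambda/(R+1)$, $N=\lceil(R+1)s\rceil-1$ and $n=s+N$. Let $v\in\R^n$ have $s$ entries equal to $1$, followed by $N$ entries equal to $a$. Let $P$ be the orthogonal projection onto $v^\perp$. For a $2s$-sparse unit vector $z$ we have $\ip{v,z}^2\le s+sa^2$, so
$$1\ge\norm{Pz}_2^2\ge\frac{(N-s)a^2}{s+Na^2}\ \xrightarrow[s\to\infty]{}\ \frac{R-1}{R+1}>\frac{1-\delta}{1+\delta}.$$
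Thus $\Phi=\sqrt{1+\delta}\,P$ has $\delta_{2s}\le\delta$ for large $s$.

For $i\le s$ put $x_i=\sqrt\lambda+\sqrt{1-\lambda}\,q_i$, where the $q_i$ run equally often through four imaginary unit quaternions forming a regular tetrahedron. Put $x_i=0$ for $i>s$. Then $\frac1s\Sigma^\top\Sigma$ has the eigenvalue $\lambda$ and three eigenvalues $(1-\lambda)/3\le\lambda$, so $\lambda_s(x)=\lambda$. Regard $v$ as a quaternion vector with real entries. The vectors $x-tv$ are feasible, and the right derivative of $\norm{x-tv}_1$ at $t=0$ is $Na-s\sqrt\lambda<0$.
\end{proof}

The same example shows that the matrix in Theorem~\ref{main} cannot be allowed to have quaternion entries. Take $\lambda=1$ and any unit quaternions $u_1,\dots,u_s$. Multiply the $i$-th column of $\Phi$ by $\overline{u_i}$ and replace $x_i=1$ by $u_i$. This change of variables preserves supports and all $\ell_p$ norms. Hence for any $\delta>1/\sqrt2$, and $s$ as above, every phase pattern fails for some quaternion matrix with $\delta_{2s}\le\delta$.

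Finally, Theorem~\ref{exact} does not extend to $\lambda=1/4$, where its bound would be $2/\sqrt5\approx0.894$.

\begin{theorem}
For every sufficiently large $s$ divisible by $4$ there are a real matrix with $\delta_{2s}\le0.87$ and an $s$-sparse $x$ with $\lambda_s(x)=1/4$ which is not the unique solution of \eqref{P} for $y=\Phi x$ and $\eta=0$.
\end{theorem}

\begin{proof}
Take a sequence $(q_l)$ equidistributed on the unit sphere of $\HH$. Let $u\in\HH^s$ list the orthonormal quadruples $q_l,\mathbf iq_l,\mathbf jq_l,\mathbf kq_l$ for $l\le s/4$. Let $H\in\HH^{6s}$ consist of $u$ followed by five copies of $u/5$, and let $S=\{1,\dots,s\}$. Then $x=H_S$ has $\lambda_s(x)=1/4$, and $\norm{H\theta}_2^2=0.3s$ for all unit $\theta\in\R^4$.

For $\#U\le2s$ and $\tau=0.13$,
$$\frac1s\norm{(H\theta)_{U^c}}_2^2\ge\frac1s\sum_j\min\big((H\theta)_j^2,\tau^2\big)-2\tau^2\ \xrightarrow[s\to\infty]{}\ \psi(\tau)+\frac15\psi(5\tau)-2\tau^2 .$$
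The convergence is uniform in $\theta$ by equicontinuity, and
$$\psi(t)=\frac2\pi\int_{-1}^1\min(w^2,t^2)\sqrt{1-w^2}\,dw\ge t^2-\frac4\pi\Big(\frac{2t^3}3-\frac{t^5}{15}\Big),$$
as follows from $\sqrt{1-w^2}\le1-w^2/2$. The limit is therefore larger than $0.021=0.07\cdot0.3$.

Let $P$ be the orthogonal projection onto the complement of the column space of $H$. For large $s$ and every $2s$-sparse unit vector $z$ we get
$$1-\norm{Pz}_2^2=\max_{|\theta|=1}\frac{\ip{z,H\theta}^2}{0.3s}\le0.93 .$$
So $\Phi=\sqrt{1.87}\,P$ has $\delta_{2s}\le0.87$. The distinct signals $H_S$ and $-H_{S^c}$ have the same measurements and the same $\ell_1$ norm.
\end{proof}

For evenly spread phases the asymptotic threshold thus lies between $\sqrt{8/13}$ and $0.87$. Its exact value, and the smallest admissible $\lambda_0$ in Theorem~\ref{exact}, remain open.

\end{document}
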